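# Total Recall of Correlated Patterns in Sparse Distributed Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kanerva memory with all $2^n$ locations recalls exactly when it is written with the inverse of its activation rule, if that inverse exists (Danforth, 1991). I find what replaces this rule when only $M$ random locations are present. The $T$ stored addresses are fixed in advance and may be correlated in any way, provided that no two are nearly complementary. Let the activation probability be fixed and $2n\le T\le e^{cn}$. Then order $nT\log T$ locations are necessary and sufficient for a local, linear, one-step rule to recall arbitrary bounded data within $1/2$, with probability close to one. Order $\sqrt n\,T\log^2T$ locations suffice for iterative error correction, and for a one-step rule when the data are random signs. No fixed layer of threshold units can do with fewer than order $\sqrt n\,T/\log T$.

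## 1.0 Introduction

This report concerns the storage of patterns with similar addresses in a memory with few locations. Danforth (1991) studied the memory of Kanerva (1988) when every possible location is present. There, convergent error correction amounts to writing each pattern once with the inverse of the activation rule. That report asked whether a memory of practical size has a rule of the same kind.

Can a rule that sees one pattern and one location at a time undo the interference between *nearly equal* addresses? How many locations does it need? Is it still *as good as* error correction?

The answer to the first question is yes. Take $n$-bit addresses, uniformly random locations, a fixed activation probability, and $2n\le T\le e^{cn}$ patterns. Allow any set of addresses that is chosen before the locations and has no two members differing in more than $0.9n$ bits. Require every sum read from the memory to be within $1/2$ of its datum, with probability close to one. Up to constant factors, the number of locations is as follows.

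| Learning | Data | Sufficient | Necessary |
|---|---|---|---|
| one step | arbitrary in $[-1,1]$ | $nT\log T$ | $nT\log T$ |
| one step | random signs | $\sqrt n\,T\log^2T$ | $\sqrt n\,T/\log T$ |
| error correction | arbitrary | $\sqrt n\,T\log^2T$ | $\sqrt n\,T/\log T$ |

The first line is the main result. A corrected form of Danforth's inverse survives sparse sampling, and no one-step rule improves on its order. The third line shows that the equivalence with error correction does not survive when $\log T=o(\sqrt n)$.

### 1.1 An example with three addresses

Store $+1$ at an address $x$ and $-1$ at two of its neighbors. Kanerva's rule adds each datum to all locations within the activation radius $r$. The three balls almost coincide, so the expected sum at $x$ is negative. More locations only make the error more certain.

Now spread the total weights
$$-1,\ +1,\ +1,\ -1,\ -1,\ +1$$
evenly over the shells at distances $r-2,\dots,r+3$ from the address being written. For large $n$ and $r$ near $n/2$, changing one bit of the read address moves each distance up or down with nearly equal probability. Reading at distance 0, 1 or 2 from the write address therefore gives, in the limit,
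$$-1+1+1=1,\qquad -1+1+\tfrac12-\tfrac12=0,\qquad -1+\tfrac34+\tfrac34-\tfrac14-\tfrac14=0 .$$
All three patterns are recovered. The task is to obtain such cancellation at all distances together, with weights small enough that a sparse sample of each shell will serve.

### 1.2 Earlier work

The capacity results of Kanerva (1988), Keeler (1988) and Chou (1989) concern random or well separated addresses. Zhang et al. (2026) divide Hebbian interference into a sampling term and a structural term, which persists however many features are used. The rules below cancel the structural term without knowing the addresses.

Daniely (2020) memorizes Gaussian inputs with one gradient step, and Bubeck et al. (2020) use polynomial weightings for nearly orthogonal inputs. Vershynin (2020) and Rajput et al. (2021) memorize separated inputs with deep threshold networks fitted to the data. For Gaussian first layers, Oymak and Soltanolkotabi (2020) and Karhadkar et al. (2024) bound the smallest kernel eigenvalue of separated inputs. Section 8.1 follows their route from an eigenvalue to a width. I know of no earlier one-step rule for Kanerva's memory that has near-linear capacity on arbitrarily close addresses.

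## 2.0 Overview

Section 3.0 fixes the model and bounds the sampling noise.

Section 4.0 expresses write rules in terms of the eigenvalues of the activation rule.

Section 5.0 constructs the inverse for a sparse memory (Theorem 1).

Section 6.0 proves that it is optimal among one-step rules (Theorem 2).

Section 7.0 constructs a thin rule for random data (Theorem 3).

Section 8.0 treats error correction and the limits on all methods (Theorems 4 and 5).

Section 9.0 collects the conclusions.

## 3.0 Notation

Addresses lie in $\{0,1\}^n$ and are added modulo 2. The Hamming distance is $d(\cdot,\cdot)$ and the unit vectors are $e_i$. Put
$$A(x,a)=\mathbf 1[d(x,a)\le r],\qquad q_j=2^{-n}\binom nj,\qquad q=q_r,\qquad p=\sum_{j\le r}q_j .$$
Thus $p$ is the activation probability, and $q$ is the probability of lying on the boundary of the activated ball.

Throughout, $n$ is sufficiently large and
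$$n/10\le r\le n/2,\qquad 2\le T\le e^{c_0n},\qquad L=\log(nT),$$
where $c_0>0$ is a small absolute constant. The letters $c,C$ denote positive constants that may change from line to line.

The activation probability is *fixed* if $r\ge n/2-\alpha\sqrt n$ for a constant $\alpha$. Then $p\ge c$ and $q\asymp n^{-1/2}$. Constants may depend on $\alpha$ in statements that make this assumption, and are absolute otherwise.

### 3.1 Data

A set of at most $T$ distinct addresses $x_t$ is *admissible* if all its distances are at most $0.9n$. A *data set* attaches values $y_t\in[-1,1]$ to an admissible set.

Some restriction is unavoidable. If $n=2r+1$, the activations at an address and at its complement add to one, so two complementary pairs cannot hold arbitrary data. Appending $\lceil n/9\rceil$ zeros to every address meets the distance condition for any set.

### 3.2 Storage and recall

The locations $a_1,\dots,a_M$ are independent, uniform, and independent of the data set. Location $j$ holds a real number $\dot y_j$, and reading at $x$ returns
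$$s(x)=\sum_jA(x,a_j)\,\dot y_j .$$
As in Danforth (1991), a *one-step rule* is a real function $B(a,x)$ used to write
$$\dot y_j=\frac1M\,G(a_j),\qquad G(a)=\sum_ty_tB(a,x_t).$$
It may depend on $n,r,T,M$, but not on the data set or the other locations. It is *radial* if it depends only on $d(a,x)$.

The data are *recalled within* $\varepsilon$ if $|s(x_t)-y_t|\le\varepsilon$ for every $t$. For $\varepsilon\le1/2$, thresholding then recovers $\pm1$ data without error.

### 3.3 Ensemble averages

The mean of $s(x)$ is $\mathbb E_aA(x,a)G(a)$, the sum in the full memory. Sampling such a representation is a familiar device (Barron, 1993). Here the fluctuation is controlled by a second moment alone.

Let $\epsilon_j$ be independent uniform signs. Symmetrization and the subgaussian maximal inequality, applied conditionally on the locations, give
$$\mathbb E\max_t|s(x_t)-\mathbb Es(x_t)|\le\frac2M\,\mathbb E\max_t\Big|\sum_j\epsilon_jA(x_t,a_j)G(a_j)\Big|\le2\sqrt{\frac{2\log(2T)\,\mathbb E_aG^2}{M}}. \tag{EQ 1}$$

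### 3.4 Rank

Write $\mathbf A$ for the matrix with entries $A(x_t,a_j)$. If it has $T$ rows and rank $D$, the vectors $\mathbf A\dot y$ realize at most $2\sum_{i<D}\binom{T-1}{i}$ strict sign patterns (Cover, 1965). When $D\le T/4$, at most a fraction $e^{-cT}$ of the $\pm1$ data can therefore be recalled, whatever the contents.

## 4.0 Spectral representation of write rules

### 4.1 Multipliers

For $S\subseteq\{1,\dots,n\}$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For $x$ of weight $d$, let $\psi_d(w)$ be the average of $\chi_S(x)$ over $|S|=w$. This normalized Krawtchouk polynomial has degree $d$ in $w$. It satisfies $|\psi_d(w)|\le1$ and
$$\sum_wq_w\psi_d(w)z^w=2^{-n}(1+z)^{n-d}(1-z)^d. \tag{EQ 2}$$
In particular $\sum_wq_w\psi_d(w)=\delta_{d0}$.

The activation rule has the expansion $A(x,a)=\sum_S\lambda_{|S|}\chi_S(x+a)$, where for $w\ge1$
$$\lambda_w=2^{-n}[z^r]\,(1-z)^{w-1}(1+z)^{n-w}.$$
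See Diaconis and Graham (1985) and Danforth (1991) for this spectrum. The energy at level $w$ is $\nu(w)=\binom nw\lambda_w^2$, and $\sum_w\nu(w)=p$.

A *multiplier* $h$ on $\{0,\dots,n\}$ defines the radial rule
$$B_h(a,x)=\sum_Sh(|S|)\,\lambda_{|S|}\,\chi_S(a+x).$$
By orthogonality, its mean response at distance $d=d(x,x')$ is
$$\phi(d)=\mathbb E_aA(x',a)B_h(a,x)=\sum_w\nu(w)h(w)\psi_d(w). \tag{EQ 3}$$
Parseval's identity gives $\sum_S\big(\sum_ty_t\chi_S(x_t)\big)^2=2^n\sum_ty_t^2$, and hence
$$\mathbb E_aB_h(a,x)^2=\sum_w\nu(w)h(w)^2,\qquad \mathbb E_aG^2\le T\max_w\frac{\nu(w)h(w)^2}{q_w}. \tag{EQ 4}$$

Call $h$ *accurate* if $|\phi(d)-\delta_{d0}|\le(nT)^{-2}$ for $0\le d\le0.9n$. Every data set then satisfies
$$|\mathbb Es(x_t)-y_t|\le n^{-2}T^{-1}. \tag{EQ 5}$$
Danforth's inverse is the multiplier $q_w/\nu(w)$. It cannot be used as it stands, since $\nu(w)$ may be very small or zero.

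### 4.2 Decay with distance

**Lemma 1.** *If $n/4\le w\le3n/4$, $k\le n/16$ and $k\le d\le0.9n$, then $|\psi_d(w)|\le(31/32)^k$.*

*Proof.* Choose $k$ disjoint pairs of coordinates, each with one member in the support of $x$ and one outside it. If $S$ contains exactly one member of some pair, exchange the members of the first such pair. This involution reverses $\chi_S(x)$. So $|\psi_d(w)|$ is at most the probability that a uniform $w$-set splits no pair.

Expose the pairs in turn. At each stage at least $n/8$ unexposed coordinates lie in $S$, and at least $n/8$ lie outside it. The next pair is therefore split with probability at least $1/32$. ∎

### 4.3 Energy at the middle levels

Let $W=\{w:|w-n/2|\le n/8\}$. The next lemma uses a discrete form of Sonin's classical energy argument.

**Lemma 2.** *There is $c_1>0$ such that, of any two consecutive integers in $W$, at least one satisfies $\nu(w)\ge c_1q/n$.*

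*Proof.* Put $N=n-1$ and $u_v=\binom Nv^{1/2}[z^r](1-z)^v(1+z)^{N-v}$. Then $\nu(w)=(n/w)4^{-n}u_{w-1}^2$. The Krawtchouk difference equation reads
$$b_{v+1}u_{v+1}+b_vu_{v-1}=(N-2r)u_v,\qquad b_v=\sqrt{v(N-v+1)}.$$
Define $F_v=b_{v+1}(u_v^2+u_{v+1}^2)-(N-2r)u_vu_{v+1}$. Substituting the difference equation gives
$$F_v-F_{v-1}=(b_{v+1}-b_v)(u_v^2+u_{v-1}u_{v+1}).$$
For $|v-n/2|\le n/8+3$ we have $2b_v\ge0.96n$ and $|b_{v+1}-b_v|\le C$. Also $|N-2r|\le0.8n$. Hence $F_v\asymp n(u_v^2+u_{v+1}^2)$ and $F_v/F_{v-1}=1+O(1/n)$. All the quantities $u_v^2+u_{v+1}^2$ in this range are therefore comparable.

It remains to find one large value. Choose $v$ so that $N-2v$ is $1$ if $N$ is odd, $0$ if $N$ and $r$ are even, and $2$ if $N$ is even and $r$ is odd. The coefficient of $z^r$ in $(1-z^2)^v(1+z)^{N-2v}$ then has modulus at least $\binom v{\lfloor r/2\rfloor}$. By Stirling's formula,
$$\binom v{\lfloor r/2\rfloor}^2\asymp\frac{2^nq}{\sqrt n},\qquad \binom Nv\asymp\frac{2^n}{\sqrt n}.$$
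Thus $u_v^2\ge c\,4^nq/n$. ∎

A level $w\in W$ is *good* if $\nu(w)\ge c_1q/n$, and *bad* otherwise.

## 5.0 The inverse for a sparse memory

The plan is to move the weight that the inverse puts on bad levels to good ones, in a way that no admissible pair of addresses can detect. The device is an iteration from the theory of irregular sampling (Gröchenig, 1992).

### 5.1 Removing the bad levels

Take a smooth even function $\zeta$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $f$ be its inverse Fourier transform. For small $\theta_0>0$, the sequence $\varphi(v)=\theta_0f(\theta_0v)$ has Fourier series $\zeta(\theta/\theta_0)$ on $[-\pi,\pi]$. Fix the absolute constant $\theta_0$ so that
$$\sum_v|\varphi(v+1)-\varphi(v)|\le\theta_0\int|f'|\le\tfrac12 .$$

For a bounded sequence $u$ on $\mathbb Z$ put
$$Ju=\sum_{v\text{ bad}}u(v)\,(\delta_{v+1}-\delta_v),$$
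where $\delta_v$ is the unit mass at $v$. Then $\|\varphi*Ju\|_\infty\le\frac12\|u\|_\infty$. So the equation $u+\varphi*Ju=1$ has a solution, given by a Neumann series, with $\|u\|_\infty\le2$. Set
$$m=u+Ju=1+Ju-\varphi*Ju .$$
No two bad levels are consecutive. Consequently $m$ vanishes at every bad level and $|m|\le4$. Also $\|Ju\|_1\le2(n+1)$.

Let $F(w)=q_w\psi_d(w)$, extended by zero, where $d\le0.9n$. By (EQ 2), its Fourier series has modulus at most $|\cos(\theta/2)|^{n/10}$. The Fourier series of $F-\varphi*F$ vanishes for $|\theta|\le\theta_0$. Therefore
$$\Big|\sum_w(m(w)-1)F(w)\Big|=\Big|\sum_wJu(w)\,(F-\varphi*F)(w)\Big|\le2(n+1)\cos^{n/10}(\theta_0/2). \tag{EQ 6}$$

### 5.2 The write rule

Define
$$h_0(w)=\begin{cases}m(w)\,q_w/\nu(w)&w\text{ good},\\0&\text{otherwise.}\end{cases}$$
Hoeffding's inequality gives $\sum_{w\notin W}q_w\le2e^{-n/32}$. With (EQ 3) and (EQ 6), this shows that $|\phi(d)-\delta_{d0}|\le e^{-cn}$ for $d\le0.9n$. Thus $h_0$ is accurate if $c_0$ is small enough.

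Since $q_w\le C/\sqrt n$, the definition of a good level gives
$$\max_w|h_0(w)|\le\frac{C\sqrt n}{q},\qquad \max_w\frac{\nu(w)h_0(w)^2}{q_w}\le\frac{C\sqrt n}{q}. \tag{EQ 7}$$
By (EQ 4), every data set has $\mathbb E_aG^2\le CT\sqrt n/q$, however its addresses and values are correlated. Combining (EQ 1), (EQ 5) and Markov's inequality proves the first theorem.

> **Theorem 1.** Let $1/(nT)\le\varepsilon\le1/2$ and $0<\delta<1$. The radial rule $B_{h_0}$ depends only on $n$ and $r$. It recalls each data set within $\varepsilon$, with probability at least $1-\delta$, whenever
> $$M\ge\frac{C}{\varepsilon^2\delta^2}\,\frac{\sqrt n}{q}\,T\log T .$$
> For a fixed activation probability, the right side has order $(\varepsilon\delta)^{-2}nT\log T$.

## 6.0 The limit of one-step rules

In this section the activation probability is fixed, $T\ge2n$, and $0<\varepsilon\le1/2$. Let $B$ be any one-step rule, radial or not. Suppose it recalls each data set with values in $\{-1,0,1\}$ within $\varepsilon$, with probability at least $1-\delta$. Here $\delta$ will be a small constant, and the constants $c,C$ do not depend on it. Section 3.4 shows that $M>T/4$.

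The proof has three steps. Reading where zero is stored shows that the contents must be small. Clustered data then show that both $B$ and its average over neighboring addresses are small. These two bounds leave too little signal unless $M$ is large.

I use the following results from Ledoux and Talagrand (1991) and Talagrand (2014). In the first two, $X$ is a sum of independent symmetric random vectors $X_j$ in a normed space.

- *Lévy:* $\Pr(\max_j\|X_j\|>t)\le2\Pr(\|X\|>t)$.
- *Hoffmann-Jørgensen:* if $\|X_j\|\le b$ and $\Pr(\|X\|>t)\le1/72$, then $\mathbb E\|X\|^2\le18(b^2+t^2)$.
- *Contraction:* for fixed vectors $v_j$, the quantity $\mathbb E\|\sum_j\epsilon_j\beta_jv_j\|$ is nondecreasing in each $|\beta_j|$.
- *Sudakov minoration for signs:* if $v_1,\dots,v_N\in\{0,1\}^M$ have pairwise Hamming distances at least $D$, then $\mathbb E\max_i|\sum_j\epsilon_jv_{ij}|\ge c\min(\sqrt{D\log N},D)$.

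### 6.1 Truncation

Put $\tau=8\varepsilon M$ and write $\tilde f=f\,\mathbf 1[|f|\le\tau]$. Let $\tilde s$ denote the sums formed with $\tilde G$ in place of $G$.

**Lemma 3.** *Take a data set with values in $\{-1,0,1\}$ and a nonempty subset $I$ of its addresses. Let $\|\cdot\|$ be the maximum norm over $I$, and let $\xi(a)=(A(x,a)G(a))_{x\in I}$. Then*
$$\Pr\nolimits_a(\|\xi(a)\|>\tau/2)\le8\delta/M,\qquad \Pr(\|\tilde s-y\|>\varepsilon)\le9\delta,\qquad \mathbb E\|\tilde s-y\|^2\le C\varepsilon^2 .$$

*Proof.* Use primes for an independent set of locations. We have $\Pr(\|s-s'\|>2\varepsilon)\le2\delta$. By Lévy's inequality,
$$\Pr\big(\max_j\|\xi(a_j)-\xi(a_j')\|>2\varepsilon M\big)\le4\delta .$$
The $M$ events here are independent, so each has probability at most $8\delta/M$.

Hence some fixed vector $\xi^0$ is within $2\varepsilon M$ of $\xi(a)$, except with probability $8\delta/M$. Each coordinate of $\xi(a)$ vanishes with probability at least $1-p\ge1/3$. It follows that $\|\xi^0\|\le2\varepsilon M$, which proves the first claim.

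Thus $\tilde s=s$ on $I$ except with probability $8\delta$, which proves the second claim.

The symmetric sum $\tilde s-\tilde s'$ has terms of norm at most $16\varepsilon$. Its norm exceeds $2\varepsilon$ with probability at most $18\delta$. The Hoffmann-Jørgensen inequality gives $\mathbb E\|\tilde s-\tilde s'\|^2\le C\varepsilon^2$. Conditioning on the likely event $\|\tilde s'-y\|\le\varepsilon$ gives the third claim. ∎

### 6.2 The contents are small

Let $N=\lfloor T/2\rfloor$. Fix addresses $z_1,\dots,z_N$ with pairwise distances in $[0.4n,0.6n]$. A random choice has this property with positive probability, because $T\le e^{c_0n}$.

**Lemma 4.** *Every data set with at most $N$ addresses and values $\pm1$ satisfies*
$$\Pr\nolimits_a(|G|>\tau/2)\le C\delta/M,\qquad \mathbb E_a\min(|G|,\tau)\le C\varepsilon\sqrt{M/\log T}.$$

*Proof.* Call a shift $u$ *valid* if every $z_i+u$ has distance in $[0.4n,0.6n]$ from every stored address. A uniform shift is invalid with probability $\gamma\le2T^2e^{-n/50}=o(1)$. For a valid shift, add the addresses $z_i+u$ to the data set with value zero. This leaves $G$ unchanged. Apply Lemma 3 with $I$ equal to the added addresses.

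For each $a$, the shift is valid and satisfies $A(z_1+u,a)=1$ with probability at least $p-\gamma$. Averaging the first bound of Lemma 3 over $u$ therefore proves the first claim.

For the second claim, define the seminorm
$$\Psi(f)=\mathbb E\max_{i\le N}\Big|\frac1M\sum_j\epsilon_jA(z_i,a_j)f(a_j)\Big| .$$
It depends only on $|f|$, and by contraction it is nondecreasing in $|f|$. For independent identically distributed vectors $\xi_j$, centering and symmetrization give $\mathbb E\|\sum\epsilon_j\xi_j\|\le5\,\mathbb E\|\sum\xi_j\|$. So Lemma 3 yields $\Psi(\tilde G(\cdot+u))\le C\varepsilon$ for each valid $u$. By convexity, $\Psi(\bar f)\le C\varepsilon$, where
$$\bar f(a)=\mathbb E_u\,\mathbf 1[u\text{ valid}]\,|\tilde G(a+u)| .$$
Put $\mu=\mathbb E_a|\tilde G|$. Then $\bar f\le\mu$ everywhere, and $\bar f$ has mean $(1-\gamma)\mu$. Thus $\bar f\ge\mu/2$ on a set $Y$ of measure at least $1-2\gamma$. Consequently $\mu\Psi(\mathbf 1_Y)\le C\varepsilon$.

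For $i\ne i'$, the distances from $a$ to $z_i$ and $z_{i'}$ have the forms $Z_0+Z_1$ and $Z_0+d-Z_1$. Here $d=d(z_i,z_{i'})$, and $Z_0,Z_1$ are independent fair binomials with $n-d$ and $d$ trials. By the central limit theorem, the event
$$|Z_0-(n-d)/2|\le\sqrt n,\qquad Z_1\le d/2-(\alpha+2)\sqrt n$$
has probability at least $c$. On this event $A(z_i,a)=1$ and $A(z_{i'},a)=0$.

Since $M>T/4$, Hoeffding's inequality and a union bound now apply. With probability at least $1/2$, the $N$ vectors $(A(z_i,a_j)\mathbf 1_Y(a_j))_j$ have pairwise Hamming distances at least $cM$. Sudakov minoration gives $\Psi(\mathbf 1_Y)\ge c\sqrt{\log T/M}$. This bounds $\mu$. Finally, $\mathbb E_a\min(|G|,\tau)\le\mu+C\delta\tau/M$ by the first claim. ∎

### 6.3 Clustered data

Divide an admissible set of at most $N$ addresses into $k$ groups. Let $g_l(a)$ be the sum of $B(a,x)$ over the addresses $x$ in group $l$. Give each group one independent random sign $\eta_l$ as its data, so that $G=\sum_l\eta_lg_l$.

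Put $\rho=(\sum_lg_l^2)^{1/2}$. The Paley–Zygmund inequality gives $\Pr_\eta(|G|\ge\rho/2)\ge3/16$ for every $a$. So Lemma 4 implies
$$\Pr\nolimits_a(\rho>\tau)\le C\delta/M,\qquad \mathbb E_a\min(\rho,\tau)\le C\varepsilon\sqrt{M/\log T}.$$
The average of $\min(|g_l|,\tau)$ over $l$ is at most $\min(\rho,\tau)/\sqrt k+\tau\mathbf 1[\rho>\tau]$. Hence
$$\Pr\nolimits_a\big(\max_l|g_l|>\tau\big)\le\frac{C\delta}M,\qquad \frac1k\sum_l\mathbb E_a\min(|g_l|,\tau)\le C\varepsilon\sqrt{\frac{M}{k\log T}}+C\delta. \tag{EQ 8}$$

Let $PB(a,x)=\frac1n\sum_iB(a,x+e_i)$. Apply (EQ 8) to three arrangements, averaging each over a uniform address $x$. Expectations below are over both $a$ and $x$.

First take the $N$ single addresses $z_l+x$. This gives
$$\mathbb E|\tilde B|\le C\varepsilon\sqrt{M/(T\log T)}+C\delta. \tag{EQ 9}$$

Next take $\lfloor N/n\rfloor$ groups, with group $l$ consisting of the $n$ neighbors of $z_l+x$. This gives $\Pr(n|PB|>\tau)\le C\delta/M$ and
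$$\mathbb E\min(n|PB|,\tau)\le C\varepsilon\sqrt{nM/(T\log T)}+C\delta .$$

Last take the $n$ single addresses $x+e_l$. This gives $\Pr(\max_l|B(a,x+e_l)|>\tau)\le C\delta/M$.

Outside an event of probability $C\delta/M$, we therefore have $P\tilde B=PB$ and $n|PB|\le\tau$. On that event, $|P\tilde B|\le\tau$. It follows that
$$\mathbb E|P\tilde B|\le C\varepsilon\sqrt{M/(nT\log T)}+C\delta. \tag{EQ 10}$$

### 6.4 The signal

Store the single value 1 at $x$. By Lemma 3, $\tilde s(x)\ge1/2$ except with probability $9\delta$, and $\mathbb E\tilde s(x)^2\le C$. The Cauchy–Schwarz inequality then gives, for small $\delta$,
$$\mathbb E_aA(x,a)\tilde B(a,x)\ge\tfrac12(1-9\delta)-C\sqrt\delta\ge\tfrac13 .$$

The activation rule is almost a neighbor average of a bounded function. Put $v(j)=1$ for $j\le r$, and
$$v(j)=(-1)^{\lfloor(j-r)/2\rfloor}\max\Big(0,\,1-\frac{j-r}{\sqrt n}\Big)\qquad(j>r).$$
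I claim that, uniformly in $j$,
$$\frac jn\,v(j-1)+\frac{n-j}n\,v(j+1)=\mathbf 1[j\le r]+O(n^{-1/2}).$$
The identity is exact for $j<r$ and for $j>r+\sqrt n+1$. At $j=r$, both values of $v$ are $1+O(n^{-1/2})$. For the remaining $j$, both coefficients are $\frac12+O(n^{-1/2})$, and $v(j-1)+v(j+1)=O(n^{-1/2})$.

Thus $A=PV+O(n^{-1/2})$, where $V(a,x)=v(d(a,x))$ and $|V|\le1$. The operator $P$ is self-adjoint, so (EQ 9) and (EQ 10) give
$$\tfrac13\le\mathbb E|P\tilde B|+Cn^{-1/2}\,\mathbb E|\tilde B|\le C\varepsilon\sqrt{\frac M{nT\log T}}+C\delta .$$
Choose $\delta$ so that the last term is at most $1/6$.

Any data with values in $\{-1,0,1\}$ are the average of two sets of $\pm1$ data. By linearity, restricting the hypothesis to $\pm1$ data therefore only doubles $\delta$. This proves the second theorem.

> **Theorem 2.** Let the activation probability be fixed and $T\ge2n$. There is a constant $\delta>0$ with the following property for all $0<\varepsilon\le1/2$. If a one-step rule recalls each $\pm1$ data set within $\varepsilon$, with probability at least $1-\delta$, then
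> $$M\ge c\,\varepsilon^{-2}\,nT\log T .$$

## 7.0 A thin rule for random data

The lower bound used clusters whose members carry the same value. For independent random signs, the cross terms vanish and
$$\mathbb E_y\mathbb E_aG^2\le T\sum_w\nu(w)h(w)^2. \tag{EQ 11}$$
This smaller quantity can be reduced by spreading the multiplier over more levels.

Let $K=\lceil C_1L\rceil$, where $C_1$ is a large absolute constant. I construct accurate multipliers $h_1,h_2$ with
$$\max_w|h_1(w)|\le CK/q,\qquad \sum_w\nu(w)h_2(w)^2\le CK/q. \tag{EQ 12}$$
If $K>\sqrt n$, then $h_0$ serves as both, by (EQ 7). Assume from now on that $K\le\sqrt n$.

### 7.1 Interpolation from good levels

Let $W_0=\{w:|w-n/2|\le n/16\}$.

**Lemma 5.** *There is a function $H$ on the good levels such that $\max|H|\le CK/n$, $\sum H^2\le CK/n$, and*
$$\sum_wH(w)Q(w)=\sum_{w\in W_0}q_wQ(w)$$
*for every polynomial $Q$ of degree at most $K$.*

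*Proof.* Put $\ell=\lfloor n/(32K)\rfloor$. Fix $w_0\in W_0$ and an integer $\sigma\in[\ell/4,3\ell/4]$. Take the nodes $v_i=w_0+\sigma+i\ell$ for $-K\le i<K$. With $\theta=\sigma/\ell$, the Lagrange coefficient of $v_i$ for evaluation at $w_0$ has modulus
$$\frac{\prod_{j=1}^K(j-1+\theta)(j-\theta)}{|i+\theta|\,(K+i)!\,(K-1-i)!}\le\frac1{|i+\theta|}.$$
Indeed, the numerator is at most $\Gamma(K+\frac12)^2/\pi\le K!(K-1)!$, and the product of factorials in the denominator is at least $K!(K-1)!$.

By Lemma 2, each $v_i$ can be replaced by a good level in $\{v_i,v_i+1\}$. This changes each difference in the Lagrange formula by at most one. It thus changes each coefficient by a factor $\exp(O(\ell^{-1}\log K))=O(1)$. The new coefficients are bounded, and so is the sum of their squares.

Average these formulas over $\sigma$. There are at least $\ell/3$ values of $\sigma$, and each level arises from at most two pairs $(\sigma,i)$. The averaged coefficients therefore have maximum modulus and sum of squares at most $C/\ell$. Finally, sum over $w_0\in W_0$ with weights $q_{w_0}$. Both bounds persist by convexity. ∎

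Let $h_1=H/\nu$ on the good levels and $h_1=0$ elsewhere. Then $|h_1|\le CK/q$. For $d\le K$, Lemma 5 gives
$$\sum_wH(w)\psi_d(w)=\delta_{d0}+O(e^{-n/128}). \tag{EQ 13}$$
For $K<d\le0.9n$, Lemma 1 bounds the same sum by $CK(31/32)^K$. Hence $h_1$ is accurate.

### 7.2 Confining the rule to a few shells

Put $\omega=1-2w/n$ and define
$$\beta(w)=\Pr\{\mathrm{Binomial}(K,1-\omega^2)\ge0.85K\}.$$
This polynomial has degree at most $2K$ and vanishes at $w=0$. By Hoeffding's inequality, $\beta\ge1/2$ on $W$, and $\beta\le e^{-K/50}$ when $|\omega|\ge1/2$.

Give the polynomials of degree at most $K$ the inner product $\sum_w\nu\beta QQ'$. The functional $Q\mapsto\sum HQ$ has squared norm at most $\sum_{w\text{ good}}H^2/(\nu\beta)\le CK/q$. Let $Q^*$ represent this functional, and set $h_2=\beta Q^*$. Since $0\le\beta\le1$, the second bound in (EQ 12) holds.

For $d\le K$, the response of $h_2$ is given by (EQ 13). For $K<d\le0.9n$, use Cauchy–Schwarz, Lemma 1, and $p\le nq$:
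$$|\phi(d)|^2\le\frac{CK}q\sum_w\nu(w)\beta(w)\psi_d(w)^2\le CKn\,e^{-K/50}.$$
So $h_2$ is accurate when $C_1$ is large.

The operator $\mathcal Df(a)=\frac12\sum_i(f(a)-f(a+e_i))$ multiplies $\chi_S$ by $|S|$. Thus $B_{h_2}=h_2(\mathcal D)A$. The polynomial $h_2$ has degree at most $3K$ and no constant term. Therefore $B_{h_2}(a,x)=0$ whenever $A(x,\cdot)$ is constant within distance $3K$ of $a$. Combining (EQ 1), (EQ 5), (EQ 11) and (EQ 12) proves the third theorem.

> **Theorem 3.** There is a radial rule, depending only on $n,r,T$, with the following property. Fix any admissible set and give it independent uniform signs as data. If
> $$M\ge C\delta^{-2}\,TL^2/q,$$
> the data are recalled within $1/2$ with probability at least $1-\delta$. If $L\le c\sqrt n$, the rule writes only to locations whose distance from the address is within $CL$ of $r$.

## 8.0 Error correction

### 8.1 Exact recall

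Let $\Lambda=CK/q$ bound $|h_1|$. For a vector $f$ on an admissible set, put $\hat f(S)=\sum_tf_t\chi_S(x_t)$. Then
$$\mathbb E_a\Big(\sum_tf_tA(x_t,a)\Big)^2=\sum_S\lambda_{|S|}^2\hat f(S)^2\ge\frac1\Lambda\sum_Sh_1(|S|)\lambda_{|S|}^2\hat f(S)^2 .$$
The last sum equals $\sum_{t,t'}f_tf_{t'}\phi(d(x_t,x_{t'}))$. Since $h_1$ is accurate, it is at least $\frac12\|f\|_2^2$. Hence $\mathbb E\,\mathbf A\mathbf A^{\mathsf T}\succeq(M/2\Lambda)I$.

I use the matrix Chernoff bound of Tropp (2012). Consider a sum of independent positive semidefinite matrices of order at most $T$ and norm at most $R$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum exceeds $\mu/2$, except with probability $Te^{-\mu/(8R)}$.

Here $R=T$, so $\mathbf A$ has full row rank except with probability $Te^{-M/(16\Lambda T)}$. Danforth's error correction, with a step size, is
$$\dot y\leftarrow\dot y+(MT)^{-1}\mathbf A^{\mathsf T}(y-\mathbf A\dot y). \tag{EQ 14}$$
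Each epoch multiplies the error by $I-\mathbf A\mathbf A^{\mathsf T}/(MT)$. At full row rank, the eigenvalues of this matrix lie in $[0,1)$. This proves the fourth theorem.

> **Theorem 4.** Fix an admissible set and let $M\ge CTL^2/q$. With probability at least $1-1/n$, the iteration (EQ 14) converges to exact recall for all real data on that set.

### 8.2 The limit of all methods

On any address set, the rank of $\mathbf A$ is at most one more than the number of locations whose activation is not constant on the set.

Let $k$ be least with $\sum_{i\le k}\binom ni\ge T$. Take $T$ addresses within distance $k$ of a uniform center. They are admissible, since $k\le\lceil\log_2T\rceil$. A location has nonconstant activation only if its distance from the center lies in $(r-k,r+k]$. Each of these shells has measure at most $9^kq$. The expected rank is therefore at most $1+2k9^kqM$.

Now allow arbitrary threshold units, with any real weights and thresholds. This includes the Selected-Coordinate Design of Jaeckel (1989). Take a uniform subcube of dimension $k\le n/2$. The argument is the chain method for cutting edges of the cube (compare O'Neil, 1971).

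After reflecting coordinates, a given unit is monotone. Order the coordinates at random and draw $Z\sim\mathrm{Binomial}(n-k,\frac12)$. Set the first $Z$ coordinates to one, leave the next $k$ free, and set the rest to zero. This produces a uniform subcube. Along the chain defined by the order, the unit switches at most once. It is nonconstant on the subcube only if the switch lies in $(Z,Z+k]$, which has probability at most $Ck/\sqrt n$.

In both cases, averaging gives one fixed address set that satisfies the bound.

> **Theorem 5.** Let the $M$ units be placed in any way, deterministic or random, before the addresses are known.
>
> (a) For Kanerva units of radius $r$, some admissible set of $T$ addresses has expected rank at most $1+2k9^kqM$. Here $k$ is least with $\sum_{i\le k}\binom ni\ge T$.
>
> (b) For arbitrary threshold units and $T=2^k$, some subcube of $T$ addresses has expected rank at most $1+CkM/\sqrt n$.

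Suppose the expected rank is at most $T/40$. By Markov's inequality and section 3.4, random signs can then be recalled with probability at most $0.1+e^{-cT}$, by any method. Part (b), with $T$ rounded down to a power of two, gives the remaining two lower bounds in the table of section 1.0.

## 9.0 Summary and conclusions

All statements below concern admissible addresses fixed before the locations, under the conventions of section 3.0.

### 9.1 One-step rules

For a fixed activation probability and $T\ge2n$, Theorems 1 and 2 determine the number of locations needed for one-step recall of arbitrary data:
$$M\asymp nT\log T .$$
The optimal order is attained by the inverse of the activation rule, restricted to the middle levels and corrected at its small eigenvalues.

### 9.2 Random data and error correction

For random signs, and for error correction with arbitrary data, order $TL^2/q$ locations suffice at every radius from $n/10$ to $n/2$. When $n\le T=e^{o(n)}$, the integer $k$ in Theorem 5(a) is $o(\log T)$. The requirement is then
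$$qM=T^{1+o(1)} .$$
So the capacity for the worst addresses is governed by the number of locations on the *boundary* of an activated ball.

### 9.3 Conclusions

A one-step rule can cancel the interference between nearly equal addresses in a sparse memory, at almost linear cost in the number of patterns. At a fixed activation probability and for $T\ge2n$, error correction does better on arbitrary data by a factor of at least order $\sqrt n/\log T$. For random data, with $L=o(\sqrt n)$, a single write to a vanishing fraction of the locations is enough.

Several questions remain. Theorem 2 requires the sums to be close to the data, and I have not proved it for rules that need only the correct signs. It does not cover nonlinear rules, or rules that inspect the other locations. A logarithmic gap remains between Theorems 4 and 5(b). The rules here also return nearly zero one bit away from a stored address, so they do not correct noisy cues. The cost of adding a basin of attraction to each address is still to be found.

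## 10.0 References

1. Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39:930–945.
2. Bubeck, S., R. Eldan, Y. T. Lee and D. Mikulincer (2020). Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS* 33.
3. Chou, P. A. (1989). The capacity of the Kanerva associative memory. *IEEE Transactions on Information Theory* 35:281–298.
4. Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14:326–334.
5. Danforth, D. G. (1991). Total Recall in Distributive Associative Memories. RIACS Technical Report 91.03.
6. Daniely, A. (2020). Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895.
7. Diaconis, P. and R. L. Graham (1985). The Radon transform on $\mathbb Z_2^k$. *Pacific Journal of Mathematics* 118:323–345.
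8. Gröchenig, K. (1992). Reconstruction algorithms in irregular sampling. *Mathematics of Computation* 59:181–194.
9. Jaeckel, L. A. (1989). An Alternative Design for a Sparse Distributed Memory. RIACS Technical Report 89.28.
10. Kanerva, P. (1988). *Sparse Distributed Memory.* Cambridge, MA: MIT Press.
11. Karhadkar, K., M. Murray and G. Montúfar (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS* 37.
12. Keeler, J. D. (1988). Comparison between Kanerva's SDM and Hopfield-type neural networks. *Cognitive Science* 12:299–329.
13. Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Berlin: Springer.
14. O'Neil, P. E. (1971). Hyperplane cuts of an $n$-cube. *Discrete Mathematics* 1:193–195.
15. Oymak, S. and M. Soltanolkotabi (2020). Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory* 1:84–105.
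16. Rajput, S., K. Sreenivasan, D. Papailiopoulos and A. Karbasi (2021). An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724.
17. Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Berlin: Springer.
18. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434.
19. Vershynin, R. (2020). Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.
20. Zhang, J., D. Zhang, P. Charatpangoon, B. Menon, M. E. MacDonald, W. Qiu and A. Ganesh (2026). A geometry-based capacity theory for finite-feature associative memory. arXiv:2610.09056.
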